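# On the number of integer facets of the knapsack polytope lifted from one cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal cover of size $s$ in a knapsack constraint with $n$ variables is shown to yield at most $\binom{n-s}{k}$ lifted facets with integer coefficients, where $k=\min\{s-1,\lfloor (n-s)/2\rfloor\}$. The bound is attained for all $n\ge s\ge2$, so the maximum over $s$ grows at the rate of the golden ratio. For strong minimal covers of fixed size $s\ge4$ with lifting coefficients at most $H$, where $2\le H<s$, the worst case is polynomial in $n$ with exponent between $s/2+H/4-3$ and $s/2+O(H)$. When $s$ may vary and $H=o(n)$, the worst case for strong covers is $\psi^{n+o(n)}$, where $\psi\approx1.4656$ is the real root of $\psi^3=\psi^2+1$. With no restriction on $H$, their growth rate is still below the golden ratio. The maximal cliques of the constraint do not, in general, describe these facets.

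*Keywords:* Knapsack polytope; Strong minimal covers; Sequential lifting; Number of facets

## 1. Introduction and preliminaries

Let $P$ be the convex hull of the 0–1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where $N=\{1,\dots,n\}$ and the weights $a_j\le a_0$ are positive integers. We write $v(M)=\sum_{j\in M}v_j$ for any vector $v$, and $M\pm j$ for adding or deleting an element.

A set $S\subseteq N$ is a *minimal cover* if it is inclusion-minimal subject to $a(S)>a_0$. It is *strong* if replacing a heaviest element of $S$ by any strictly lighter element of $N-S$ gives a set of weight at most $a_0$. A *clique* is a set in which any two distinct elements together weigh more than $a_0$.

Fix a minimal cover $S$, and put $s=|S|$ and $m=n-s$. An *integer facet from $S$* is a facet-defining inequality of $P$ of the form

$$\sum_{j\in S}x_j+\sum_{j\in N-S}\beta_jx_j\le s-1 \tag{2}$$

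with all $\beta_j$ integer. These are the inequalities obtained by lifting the variables of $N-S$ from zero, one at a time, in some order [2].

Let $\mu_t$ be the sum of the $t$ largest weights in $S$, and let $\lambda=\mu_s-a_0$. For $j\notin S$, define $\pi_j$ by $\mu_{\pi_j}\le a_j<\mu_{\pi_j+1}$. Let $J$ consist of the indices $j\notin S$ such that

$$\mu_h-\lambda<a_j<\mu_h \tag{3}$$

for some $h$. Since $\lambda$ is at most the smallest weight in $S$, this $h$ equals $\pi_j+1$. We call it the *level* $h_j$ of $j$. It is the coefficient that $x_j$ receives when lifted first, and $1\le h_j\le s-1$. By (3), $S$ is strong exactly when no index has level 1.

A nonempty set $M\subseteq J$ is a *conflict* if $h(M)\le s$ and $a(M)\le\mu_{h(M)}-\lambda$. A subset of $J$ is *independent* if it contains no conflict.

**Proposition 1.1** (Balas and Zemel [2], Nemhauser and Vance [12]). *The integer facets from $S$ correspond one-to-one to the maximal independent sets $D\subseteq J$. The facet of $D$ has $\beta_j=\pi_j+1$ for $j\in D$ and $\beta_j=\pi_j$ otherwise.*

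**Proof.** This is the cited characterization (see also [7, Theorem 2]), except that independence is defined there by

$$a(M)>\mu_{\min\{h(M),s\}}-\lambda\quad\text{for all nonempty }M\subseteq D. \tag{4}$$

To see that the definitions agree, let $M$ violate (4) with $h(M)>s$. Take $j\in M$ and put $t=h(M-j)>0$. If $t\ge s$, then $M-j$ violates (4). Otherwise $s-t\le\pi_j$, so $\mu_s-\mu_t\le\mu_{\pi_j}\le a_j$, and again $M-j$ violates (4). Hence every minimal violating set is a conflict. □

The coefficients in (2) have been studied since Balas [1]. Zemel [16] computes one integer facet in polynomial time, and Hartvigsen and Zemel [6] recognize one in polynomial time. Hojny and Roy [7] show that, for a fixed number of distinct weights, these facets fall into polynomially many symmetry classes. Prasad et al. [14] give conditions under which sequence-independent lifting yields facets.

Escudero, Garín and Pérez [4] propose, for a strong cover, to take $D=J\cap C$ with $C$ a maximal clique. They conclude that the integer facets from $S$ can be identified in $O(n\log n)$ time. A knapsack constraint has at most $n$ maximal cliques, so a strong cover would then have at most $n$ integer facets. Proposition 1.1, on the other hand, leaves room for nearly $2^m$.

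In this note we ask how many integer facets one cover can have, and how much smaller that number is when the cover is strong. We know of no earlier sharp bound in either case.

For minimal covers we find the exact maximum for all $n$ and $s$ (Theorem 3.1). For fixed $s$ it has order $n^{s-1}$. For strong covers with $s\ge4$ and levels at most $H$, where $2\le H<s$, the exponent lies between $s/2+H/4-3$ and $s/2+481H$. It is also at most $(1-c)s$ for an absolute constant $c>0$ (Theorems 3.2 and 3.3). Cliques describe the integer facets of strong covers for $s\le4$, and the bound $n$ holds for $s\le5$. Neither range can be extended, so Theorem 3.2 and the conclusion of [4] fail in general.

Section 2 bounds the number of items that occur in the optimal solutions of a family of knapsack problems. Section 3 applies these bounds to facets and gives the constructions. Section 4 summarizes the results and states what remains open.

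## 2. Bounding the union of lightest sets

Put $w_j=a_j+2^{-j}$. Distinct sets have distinct $w$-weights, and $w(A)\le w(B)$ implies $a(A)\le a(B)$. From now on, "lighter" and "heavier" refer to $w$.

For $X\subseteq J$, let $M_t=M_t(X)$ be the lightest subset of $X$ of total level $t$, when such a subset exists. Let $K_r=K_r(X)$ be the union of the existing sets $M_t$ with $t\le r$. Optimality gives

$$A\subseteq M_t,\quad B\subseteq X-M_t,\quad h(A)=h(B)>0\quad\Longrightarrow\quad w(A)<w(B), \tag{5}$$

and, for every $Y\subseteq X$,

$$M_t(X)\cap Y=M_u(Y),\quad\text{where }u=h(M_t(X)\cap Y). \tag{6}$$

Exchange arguments of the kind used below, including their combination with additive combinatorics, are familiar from knapsack algorithms [3,8,13]. We begin with an elementary one, for which we claim no novelty.

**Proposition 2.1.** *For $t\ge1$, at most one element of $M_t$ lies outside $K_{t-1}$. Hence $|K_r|\le r$. If $r\ge1$ and no level equals 1, then $|K_r|\le r-1$.*

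**Proof.** Let $j\in M_t-K_{t-1}$. The set $M_{t-h_j}$ exists, avoids $j$, and is no heavier than $M_t-j$. Thus $M_t=M_{t-h_j}+j$, and $M_t-j\subseteq K_{t-1}$. If no level equals 1, then $M_1$ does not exist. □

Strong covers require a much larger saving than this. The next proof uses the logarithm of a subset-sum generating function, a device applied algorithmically in [9].

**Proposition 2.2.** *$|K_r(X)|$ is at most the number of integers in $[1,r]$ that are divisible by the level of some element of $X$.*

**Proof.** With variables $\xi_j$, write

$$\prod_{j\in X}(1+\xi_jz^{h_j})=\sum_{t\ge0}f_tz^t=\exp\Big(\sum_{t\ge1}\ell_tz^t\Big)$$

as formal power series in $z$. Each $\ell_t$ is a polynomial in $\xi$, and it vanishes identically unless some $h_j$ divides $t$. Each $f_t$ is a polynomial in $\ell_1,\dots,\ell_t$. By the chain rule, the Jacobian of $(f_1,\dots,f_r)$ with respect to $\xi$ has rank at most the number in the statement.

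Now put $\xi_j=\varepsilon^{w_j}$ and let $\varepsilon\to0^+$. The monomial of $M_t$ dominates $f_t$. So $(\xi_j/f_t)\,\partial f_t/\partial\xi_j$ tends to 1 if $j\in M_t$, and to 0 otherwise. Keep the columns $j\in K_r$ and the rows $t\le r$ with $K_t\ne K_{t-1}$, and order the columns by first appearance. By Proposition 2.1, the limiting matrix is square and triangular with unit diagonal. The Jacobian therefore has rank at least $|K_r|$ for small $\varepsilon$. □

We also need Scherk's theorem [15]. It states that if $A,B\subseteq\mathbb Z/h\mathbb Z$ both contain 0, and $0+0$ is the only representation of 0 in $A+B$, then $|A+B|\ge|A|+|B|-1$. Its use to find short zero sums is standard.

**Proposition 2.3.** *Let $b$ be a positive integer, let $Y$ be the set of elements of $K_r$ with level in $[b,2b)$, and let $g=\max_{t\le r}|M_t\cap Y|$. Then $g\le r/b$ and*

$$|Y|\le g+8\sqrt{rb}.$$

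**Proof.** The bound on $g$ is immediate. Assume $Y\neq\emptyset$ and put $k=\lceil\sqrt g\,\rceil\le2\sqrt g$. It suffices to prove $|Y|\le g+4kb$.

By (5), each $M_t$ takes, at each level, an initial segment of the elements in order of weight. So all the elements of $Y$ of a given level lie in a single $M_t$ with $t\le r$. In particular, there are at most $g\le k^2$ of them.

At each level, remove from $Y$ the $2k$ heaviest elements, or all of them if there are fewer. This removes at most $2kb$ elements, and we may assume that the remainder $Y'$ is nonempty. Choose $j\in Y'$ maximizing $w_j/h_j$. Let $M=M_t$, $t\le r$, contain all the elements of $Y$ of level $h_j$, and put $Z=Y'-M$.

No set $B\subseteq Z$ with $1\le|B|\le k$ has total level divisible by $h_j$. Indeed, if $h(B)=ih_j$, then $i<2k$ and $w(B)\le iw_j$. Any $i$ of the $2k$ removed elements of level $h_j$ lie in $M$ and together weigh more than $iw_j$. This contradicts (5).

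The distinct levels in $Z$ are thus nonzero modulo $h_j$. They are also pairwise incongruent, since they differ by less than $b\le h_j$. For $i=1,\dots,k$, let $T_i$ consist of 0 and the residues of the levels that occur at least $i$ times in $Z$. A nontrivial representation of 0 in $T_1+\dots+T_k$ would give a forbidden set $B$. Repeated use of Scherk's theorem therefore yields

$$h_j>\sum_{i=1}^k(|T_i|-1)\ge |Z|/k.$$

The last inequality holds because a level occurring $u\le k^2$ times contributes $\min\{u,k\}\ge u/k$ to the sum. Hence $|Z|<2kb$, and $|Y|\le2kb+g+2kb$. □

**Proposition 2.4.** *If all levels in $X$ lie in $[2,H]$, where $H\ge2$, then $|K_r(X)|\le r/2+481H$.*

**Proof.** We use induction on $r$. The cases $r\le2$ follow from Proposition 2.1. If neither $M_r$ nor $M_{r-1}$ exists, then $K_r=K_{r-2}$.

Next suppose that some $j$ belongs to each of these two sets that exists. Since $h_j\ge2$, (6) shows that every $M_t-j$ with $t\le r$ equals $M_u(X-j)$ for some $u\le r-2$. So $|K_r(X)|\le1+|K_{r-2}(X-j)|$, and induction applies.

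In the remaining case, $M_r$ and $M_{r-1}$ both exist and are disjoint. We first show, by the pigeonhole argument behind Lambert's bound [10], that

$$|M_u-M_t|<H\quad\text{for }u<t. \tag{7}$$

Order the sets $A=M_u-M_t$ and $B=M_t-M_u$ arbitrarily, and note that $h(A)<h(B)$. For each of the $|A|+1$ partial sums of levels in $A$, take the least partial sum in $B$ that is not smaller. The difference lies in $\{0,\dots,H-1\}$. If $|A|\ge H$, two differences coincide, which gives nonempty subsets of $A$ and $B$ of equal level. By (5), applied to $M_u$ and to $M_t$, each of these subsets is lighter than the other. This proves (7).

It follows that $|M_{r-1}|<H$, and then that $|M_u|<2H$ for all $u\le r-1$. Apply Proposition 2.3 to $K_{r-1}$ for $b=2,4,8,\dots$ up to $H$. In each case $g\le\min\{2H,r/b\}\le\sqrt{2Hr/b}$. Since $1/(1-2^{-1/2})<3.42$,

$$|K_{r-1}|\le\sum_b\Big(\sqrt{2Hr/b}+8\sqrt{rb}\Big)\le31\sqrt{rH}\le\frac r2+\frac{961}{2}H.$$

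Finally, $|K_r|\le|K_{r-1}|+1$ and $1\le H/2$. □

**Proposition 2.5.** *There is an absolute constant $c\in(0,1)$ such that $|K_r(X)|\le(1-c)r$ whenever $r\ge1$ and all levels in $X$ lie in $[2,r/2]$.*

**Proof.** Let $R$ be a large integer, and let $Y=\{j\in X:R\le h_j\le r/R\}$. Proposition 2.3, applied to $K_r(Y)$ for $b=R,2R,4R,\dots$ up to $r/R$, gives

$$|K_r(Y)|\le 2r/R+28r/\sqrt R\le30r/\sqrt R.$$

Let $Q$ be the set of integers in $(r/2,r]$ with no prime factor at most $R$. Inclusion–exclusion gives $|Q|\ge\rho r/2-2^R$, where $\rho$ is the product of $1-1/p$ over the primes $p\le R$.

If $h_j$ divides $t\in Q$, then both $h_j$ and $t/h_j$ exceed 1. Hence both exceed $R$, and $j\in Y$. By Proposition 2.2, $|K_r(X-Y)|\le r-|Q|$. By (6),

$$|K_r(X)|\le|K_r(Y)|+|K_r(X-Y)|\le(1-\eta)r+2^R,\qquad \eta=\frac\rho2-\frac{30}{\sqrt R}.$$

Mertens' theorem [5, Theorem 429] says that $\rho\log R$ tends to a positive limit. So we can fix $R$ with $\eta>0$. Put $c=\eta/2^{R+1}$. For $r\ge1/c$, the last bound is at most $(1-\eta/2)r\le(1-c)r$. For $r<1/c$, Proposition 2.1 gives $|K_r|\le r-1\le(1-c)r$. □

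## 3. Counting facet-defining inequalities

**Proposition 3.1.** *Let $D$ be a maximal independent set. Put $K=K_{s-2}(D)$ if $S$ is strong, and $K=K_{s-1}(D)$ otherwise. Then $D$ is the only maximal independent set containing $K$.*

**Proof.** Let $j\in J-D$. By maximality there is a conflict $M+j$ with $M\subseteq D$. Put $t=h(M)\le s-h_j$. Then $M_t(D)+j$ is also a conflict, and $M_t(D)\subseteq K$. So every independent set containing $K$ is a subset of $D$. □

In terms of lifting, every sequence that starts with the at most $s-1$ variables of $K$ produces the facet of $D$, however it continues.

**Theorem 3.1.** *For all $n\ge s\ge2$, the maximum number of integer facets from a minimal cover of size $s$, over all constraints (1) with $n$ variables, is*

$$\binom{n-s}{k},\qquad k=\min\Big\{s-1,\Big\lfloor\frac{n-s}{2}\Big\rfloor\Big\}.$$

**Proof.** By Proposition 3.1, the sets $K$ belonging to different facets are pairwise incomparable subsets of $N-S$. The LYM inequality for such families [11] gives $\sum_K\binom m{|K|}^{-1}\le1$. By Proposition 2.1, $|K|\le s-1$, so $\binom m{|K|}\le\binom mk$. This proves the upper bound.

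If $k=0$, every cover attains the bound. Otherwise consider

$$(k+1)\sum_{j\in S}x_j+k\sum_{j\in N-S}x_j\le(k+1)(s-1).$$

Here $S$ is a minimal cover, $\lambda=k+1$, $J=N-S$, and all levels equal 1. A set of $t\le s$ elements of $J$ is a conflict exactly when $tk\le(t-1)(k+1)$, that is, when $t\ge k+1$. Since $k+1\le s$, the maximal independent sets are the $k$-subsets of $J$. □

**Corollary 3.1.** *The maximum number of integer facets from one minimal cover in $n\ge2$ variables is $\max_k\binom{n-1-k}{k}=\varphi^{\,n-O(\log n)}$, where $\varphi=(1+\sqrt5)/2$.*

**Proof.** If $k\le s-1$, then $\binom{n-s}k\le\binom{n-1-k}k$. For $k\ge1$, the choice $s=k+1$ in Theorem 3.1 attains at least the latter value. These binomial coefficients sum to the $n$th Fibonacci number. □

The covers that attain Theorem 3.1 in its proof are not strong. For strong covers, we first show that the indices of high level can be recovered from the others.

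**Proposition 3.2.** *Let $S$ be strong, let $D$ be a maximal independent set, and let $D'=\{j\in D:h_j\le s/2\}$. Then $D$ is determined by $K'=K_{s-2}(D')$.*

**Proof.** Let $j\in J-D$, and take a conflict $M+j$ with $M\subseteq D$. Replace $M\cap D'$ by the lightest subset of $D'$ of the same level. This gives a conflict inside $K'\cup(D-D')\cup\{j\}$.

A conflict has at most one element of level above $s/2$. So an index $j$ with $h_j>s/2$ belongs to $D$ exactly when $K'+j$ is independent. This determines $D-D'$. Any other $j\in J$ belongs to $D$ exactly when $K'\cup(D-D')\cup\{j\}$ is independent. □

**Theorem 3.2.** *Let $S$ be a strong minimal cover with $s\ge3$ and all levels at most $H$, where $H\ge2$. With $c$ as in Proposition 2.5, the number of integer facets from $S$ is at most*

$$\sum_{0\le k\le\kappa}\binom mk,\qquad\kappa=\min\Big\{s-3,\ \frac s2+481H,\ (1-c)s\Big\}.$$

**Proof.** By Proposition 3.1, the set $K_{s-2}(D)$ determines $D$. Propositions 2.1 and 2.4 bound its size by the first two terms. By Proposition 3.2, the set $K'\subseteq K_s(D')$ also determines $D$. Proposition 2.5 bounds its size by the third term. □

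Let $F(s,H,m)$ be the maximum number of integer facets from a strong minimal cover of size $s$, with $m$ further variables and all levels at most $H$. Define

$$d(s,H)=\limsup_{m\to\infty}\frac{\log F(s,H,m)}{\log m}.$$

Theorem 3.2 gives $d(s,H)\le\kappa$. The next result shows that its term linear in $H$ is necessary.

**Theorem 3.3.** *For $s\ge4$ and $2\le H\le s-1$,*

$$d(s,H)\ge\Big\lfloor\frac s2\Big\rfloor-1+\Big\lfloor\frac{\min\{H,s-3\}-1}{4}\Big\rfloor\ge\frac s2+\frac H4-3.$$

**Proof.** Put $q=\lfloor s/2\rfloor$.

(1) *Prescribing the conflicts.* Suppose we are given items with levels $h_j\in[2,2q-1]$ and integer values $y_j$, together with an integer $\tau\ge0$. We construct a strong cover of size $s$ for which these items form $J$ and the conflicts are exactly the sets with

$$h(M)=2q\quad\text{and}\quad y(M)\ge\tau. \tag{8}$$

Take an integer $U>\sum_j|y_j|$, and put $\lambda=2qU+\tau$ and $\delta_j=Uh_j+y_j$. Then $0<\delta_j<\lambda$. Take an integer $W>\lambda+\sum_j\delta_j$. Let $S$ have $2q$ elements of weight $W$ and, if $s$ is odd, one more of weight $\lambda$. Put $a_0=\mu_s-\lambda$ and $a_j=Wh_j-\delta_j$.

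Then $S$ is a minimal cover, and (3) holds with the given levels, so $S$ is strong. A set with $h(M)\le2q$ is a conflict exactly when $\delta(M)\ge\lambda$. By the choice of $U$, this is equivalent to (8). If $s$ is odd and $h(M)=s$, then $a(M)>2qW=a_0$, so $M$ is not a conflict.

(2) *The items.* Put $p=\lfloor(\min\{H,s-3\}-1)/4\rfloor$, $\sigma=4p+4$ and $k=q-\sigma/2$. Since $\sigma\le s$ and $\sigma$ is even, $k\ge0$. Let $v\ge q$ be an integer and let $G=pv+1$. For each of the $p$ odd integers $h\in[3,2p+1]$ and each $i=1,\dots,v$, create

- an item $e(h,i)$ of level $h$ and value $G(h-\sigma/2)+i$;
- an item $e'(h,i)$ of level $\sigma-h$ and value $G(\sigma/2-h)-i-1$.

Let $V$ be an integer larger than the sum of the absolute values of these values. Add $v$ items of level 2 and value $V$, and $v$ items of level 2 and value 0. Put $\tau=kV$. There are $m=(2p+2)v$ items, all of level at most $\min\{H,2q-1\}$.

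(3) *Independent sets.* Choose $k$ of the level-2 items of value $V$, and $\sigma/2-1$ of those of value 0. For each $h$, choose an index $i_h$ and include $e(h,i_h)$ and $e'(h,i_h)$.

A conflict in the chosen set would have to contain all $k$ items of value $V$. Its remaining part $M'$ would have level $\sigma$ and nonnegative value. The chosen level-2 items of value 0 have total level $\sigma-2$, so $M'$ contains $2u\ge2$ items of odd level. If their total level is $L\le\sigma$, then

$$y(M')\le G(L-u\sigma)+pv.$$

This is negative unless $u=1$ and $L=\sigma$. In that case $M'=\{e(h,i_h),e'(h,i_h)\}$ for some $h$, and its value is $-1$. So the chosen set is independent.

(4) *Distinct facets.* The union of two different chosen sets contains a conflict. If they differ at level 2, the union has $q$ items of that level, at least $k$ of them of value $V$. If they use indices $i>i'$ for some $h$, then $e(h,i)$, $e'(h,i')$ and $k$ items of value $V$ satisfy (8).

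Different choices therefore extend to different maximal independent sets. Their number is

$$\binom vk\binom v{\sigma/2-1}v^p,$$

which has order $m^{q-1+p}$ for fixed $s$. Finally, $q\ge(s-1)/2$ and $p\ge(H-6)/4$. □

**Corollary 3.2.** *Let $\psi$ be the real root of $\psi^3=\psi^2+1$.*

(a) *A strong minimal cover with levels at most $H$, where $H\ge2$, has at most $\psi^{\,n+962H}$ integer facets. Some strong covers with $H=2$ have $\psi^{\,n-O(\log n)}$.*

(b) *There is a constant $\theta<\varphi$ such that every strong minimal cover has at most $\theta^n$ integer facets.*

**Proof.** If $s=2$, then $J=\emptyset$ and there is one facet. Otherwise use Theorem 3.2 and the inequality $\sum_{k\le\kappa}\binom mk\le z^{-\kappa}(1+z)^m$, valid for $0<z\le1$.

For (a), take $z=\psi^{-2}$, so that $1+z=\psi$. The lower bound is given by Example 3.1 below. For (b), let $\theta>1$ solve $\theta=1+\theta^{-1/(1-c)}$ and take $z=\theta-1$. The bound becomes $\theta^{s+m}$. Since $\theta<1+1/\theta$, we have $\theta<\varphi$. □

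**Corollary 3.3.** *Let $S$ be strong. If $s\le4$, the integer facets from $S$ correspond to the cliques that are maximal within $J$. If $s\le5$, there are at most $m+1$ of them. For each fixed $s\ge6$, there can be $\Omega(n^2)$.*

**Proof.** If $s\le4$, any two elements of $J$ have total level at least $s$. Then (4) says exactly that $D$ is a clique. If $s\le5$, the set $D'$ in Proposition 3.2 has only elements of level 2, so $|K'|\le1$. The last statement follows from the construction in Theorem 3.3 with $H=2$. □

**Example 3.1.** For $q\ge2$, $s=2q$ and $m\ge q-1$, consider

$$(2q-1)\sum_{j\in N-S}x_j+q\sum_{j\in S}x_j\le q(2q-1). \tag{9}$$

The case $q=2$, $m=3$ is Example 3.1 of [4], taken there from [2], with its heaviest variable deleted. In (9) we have $\lambda=q$ and $J=N-S$, and all levels equal 2, so $S$ is strong. The conflicts are the $q$-subsets of $J$. Hence there are $\binom{n-2q}{q-1}$ integer facets.

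The sums $u_n=\sum_k\binom{n-2k}k$ satisfy $u_n=u_{n-1}+u_{n-3}$, so they have order $\psi^n$. Choosing $k=q-1$ to give the largest term of $u_{n-2}$ yields $\psi^{\,n-O(\log n)}$ facets.

For $q\ge3$, all the maximal cliques of (9) are singletons. Each inequality of [4, Theorem 3.2] then raises one coefficient, whereas every integer facet raises $q-1$. So none of those inequalities is a facet.

**Example 3.2.** The clique description already fails for $s=5$. For

$$5x_1+5x_2+3x_3+3x_4+3x_5+3x_6+3x_7\le12,$$

the cover $S=\{3,\dots,7\}$ is strong. The set $J=\{1,2\}$ is independent, but it is not a clique. The only integer facet from $S$ is

$$2x_1+2x_2+x_3+x_4+x_5+x_6+x_7\le4.$$

It strictly dominates the inequalities obtained from the cliques $\{1\}$ and $\{2\}$.

## 4. Conclusions

The maximum number of integer facets from a minimal cover is a single binomial coefficient, and its growth rate in $n$ is the golden ratio. For strong covers whose levels are small compared with $s$, the exponent falls from $s-1$ to about $s/2$. When the levels are $o(n)$, the growth rate is $\psi$. Large levels increase the exponent by an amount proportional to their size, but strong covers always have a growth rate below the golden ratio.

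We have not determined the constant of proportionality, and we have made no attempt to optimize the constants $481$ and $c$. For strong covers with unrestricted levels, the exponent is therefore known only to lie between $(3s-13)/4$ and $(1-c)s$. We conjecture that it is $3s/4+O(1)$.
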